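\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Def}{Definition}[section]
\newtheorem{Thm}[Def]{Theorem}
\newtheorem{Lem}[Def]{Lemma}
\newtheorem{Prop}[Def]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\title{Preprocessing a symmetric matrix polynomial in a fixed number of parameters for polylogarithmic-time eigenvalue evaluation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Refinement algorithms such as Ogita and Aishima's follow the eigendecomposition of a changing symmetric matrix. They spend several matrix products on each step and need special care at multiple eigenvalues. We show that preprocessing removes both difficulties when the $n\times n$ matrix is a polynomial in a fixed number $q\ge2$ of parameters and has norm at most one on the unit cube. For any fixed $\eta>0$, a randomized algorithm with $\tilde O(n^{q+1+\eta})$ bit operations builds a data structure that returns any eigenvalue at any point of the cube, with absolute error $\epsilon$, in $\tilde O(1)$ operations. Here $\tilde O$ hides a polynomial in the degree and in $\log(n/\epsilon)$. After $\tilde O(n^{q+2+\eta})$ preprocessing, a full eigendecomposition with backward error $\epsilon$ costs $\tilde O(n^2)$ per point. Nothing is assumed about gaps or multiplicities. The result is asymptotic, and the hidden exponents are large.
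\end{abstract}

\section{Introduction}
Let $A(x)\in\R^{n\times n}$ be a symmetric matrix whose entries are polynomials in $x\in[0,1]^q$, scaled so that $\|A(x)\|\le1$. Its eigenvalues $\lambda_1(x)\le\dots\le\lambda_n(x)$ may be multiple or arbitrarily close. We want to examine $A$ once, so that its eigenvalues and eigenvectors can later be produced quickly at any given $x$. One instance is a band structure calculation, where $x$ is the wave vector. Another is the time-dependent eigenvalue problem for $A_0+\sum_{i=1}^q u_i(t)A_i$, where the bounded controls $u_i$ may be irregular and unknown in advance.

The refinement algorithm of Ogita and Aishima \cite{OA18} is a natural tool for time-dependent problems, because it updates the previous eigendecomposition by a few matrix products. It divides by differences of eigenvalues and must therefore be modified when these are small. Shiroma and Yamamoto \cite{SY19} explain why the modification for multiple eigenvalues is legitimate, and clusters are treated in \cite{OA19}. Each step still costs a matrix product. Up to logarithmic factors, that is also the cost of diagonalizing from scratch \cite{BGVKS,Shah}.

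A lower cost per point is offered by expansions in the parameter \cite{MF} and by reduced bases \cite{HN,SZ}. However, their convergence analysis rests on the smoothness of an eigenpair, or of a group of eigenpairs separated from the rest of the spectrum. This smoothness is lost near a crossing. One can also tabulate the characteristic polynomial, but its exact value at a point has a bit length proportional to $n$.

In this paper, we prove a worst-case bound that needs no separation. Fix $q\ge2$ and $\eta>0$, and let $\tilde O$ hide a polynomial in $\deg A+\log(n/\epsilon)$. After a randomized preprocessing of cost $\tilde O(n^{q+1+\eta})$, any $\lambda_k(x)$ is available with absolute error $\epsilon$ at cost $\tilde O(1)$. For two parameters, all $n$ eigenvalue surfaces thus cost asymptotically little more than one classical diagonalization. With one more factor $n$ in the preprocessing, a full eigendecomposition with backward error $\epsilon$ costs $\tilde O(n^2)$, which is nearly the size of the output. The precise statement is Theorem \ref{main}. We know of no earlier method with these guarantees.

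The closest results concern diagonal matrices. In that case, counting the eigenvalues below $\lambda$ means counting the surfaces below a point of $\R^{q+1}$. Logarithmic query time is achieved with storage $O(n^{q+1})$ for hyperplanes by cuttings \cite{Chazelle}, and with storage $O(n^{q+1+\eta})$ for surfaces of bounded degree by polynomial partitioning \cite{AAEZ}. We reach the same exponent for matrices that do not commute, where there is no list of separate surfaces to distribute among subproblems.

The shape of our recursion comes from those works. We also use Forster's normalization \cite{Forster}, which was applied to point location in \cite{KLM}, the rank argument for entrywise powers of a Gram matrix \cite{Alon}, an auxiliary polynomial in the manner of Bombieri and Pila \cite{BP}, and Newman's rational approximation \cite{Newman}. The new steps are Lemma \ref{order} and Proposition \ref{degree}.

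Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $\|p\|_\infty$ is the largest modulus of a coefficient of a polynomial $p$. Degrees are total degrees unless stated otherwise. A \emph{rational matrix of degree at most $k$} is a polynomial matrix divided by one scalar polynomial, both of degree at most $k$. It is \emph{defined} where this denominator does not vanish. Costs are bit operations on a random access machine, and real inputs are read to the required number of bits.

\section{From Ogita-Aishima's algorithm to a trace problem}
\subsection{Tracking by refinement}
Given approximate eigenvectors $\tilde X$ of $A$, the algorithm of \cite{OA18} forms $(r_{ij})=I-\tilde X^\top\tilde X$ and $(s_{ij})=\tilde X^\top A\tilde X$. It then replaces $\tilde X$ by $\tilde X(I+(e_{ij}))$, where
\[
\tilde d_i=\frac{s_{ii}}{1-r_{ii}},\qquad e_{ii}=\frac{r_{ii}}2,\qquad
e_{ij}=\frac{s_{ij}+\tilde d_jr_{ij}}{\tilde d_j-\tilde d_i}\quad(i\ne j).
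\]
For pairs belonging to a multiple eigenvalue, the last formula is replaced by $e_{ij}=r_{ij}/2$. When $A$ depends on parameters, the set of such pairs changes with $x$, and the eigenvectors need not be continuous.

\subsection{A formulation that tolerates multiple eigenvalues}
We avoid identifying these pairs by counting eigenvalues with a rational step function. The following is a variant of the construction in \cite{Newman}.

\begin{Lem}\label{step}
For positive integers $\sigma$ and $t$, let
\[
\Psi(\zeta)=\prod_{l=-\sigma}^{\sigma}(2^l+\zeta)^{2t},\qquad
\phi(\zeta)=\frac{\Psi(\zeta)}{\Psi(\zeta)+\Psi(-\zeta)}.
\]
On the real line, the denominator is at least $1$ and $0\le\phi\le1$. If $\zeta\in\mathbb C$ satisfies $2^{-\sigma}\le|\zeta|\le2^\sigma$ and $\re\zeta\ge|\zeta|/\kappa$, where $1\le\kappa\le t/2$, then the denominator is nonzero and
\[
|1-\phi(\zeta)|=|\phi(-\zeta)|\le2e^{-t/(2\kappa)}.
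\]
\end{Lem}
\begin{proof}
For real $\zeta$ we have $\Psi(\pm\zeta)\ge0$ and $\Psi(|\zeta|)\ge\Psi(0)=1$. In the complex case,
\[
\left|\frac{2^l-\zeta}{2^l+\zeta}\right|^2=1-\frac{2^{l+2}\re\zeta}{|2^l+\zeta|^2}.
\]
This is at most $1$ for every $l$, and at most $1-8/(9\kappa)$ when $2^l\le|\zeta|\le2^{l+1}$. Hence $|\Psi(-\zeta)/\Psi(\zeta)|\le e^{-t/(2\kappa)}\le1/2$.
\end{proof}

Thus $\tr\phi(\lambda I-A(x))$ approximately counts the eigenvalues below $\lambda$, with multiplicity. It equals $\tr H^{-1}F$, where
\begin{equation}\label{HF}
F=\Psi(\lambda I-A(x)),\qquad H=F+\Psi(A(x)-\lambda I)\succeq I.
\end{equation}
These are matrix polynomials in the $d=q+1$ variables $(x,\lambda)$.

\subsection{The problem to be solved}
\begin{Def}[Problem T]
We are given an integer $b\ge\max\{1,\log_2n\}$ and real $n\times n$ matrix polynomials $H,F$ in $d$ variables. Their degrees are at most $b$ and their coefficients are integer multiples of $2^{-b}$. On $[0,1]^d$, $H$ is symmetric positive definite and $\|H\|,\|H^{-1}\|,\|F\|\le2^b$. We are to build a data structure that returns $\tr H(z)^{-1}F(z)$ with error at most $2^{-b}$ for every $z\in[0,1]^d$.
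\end{Def}

In the next section we solve this problem for fixed $d\ge3$ and $0<\eta\le1$, with preprocessing cost $n^{d+\eta}b^{O(1)}$ and query cost $b^{O(1)}$.

\section{Recursive reduction of the trace problem}
\subsection{The idea}
Suppose that $H$ has degree $\Delta$, and take $D\gg\Delta$. Among the vector polynomials of degree at most $D$, the multiples of $H$ account for all but a fraction $O(\Delta/D)$ of the dimension. The inverse $H^{-1}$ maps them to polynomials. We choose a polynomial basis that is spread evenly over the region of interest. The global dimension count then becomes a local one: on each of about $D^d$ cells, $H^{-1}$ is explicitly known in all but $O(n\Delta/D)$ directions. These directions form a smaller problem of the same kind.

About $D^d$ subproblems of order about $n/D$ would give the exponent $d$. The obstacle is that the subproblems have degree at least $D$, which cancels the gain at the next step. We show that, on suitable cells, the basis can be approximated up to a common factor by rational functions whose degree does not depend on $D$. The recursion can then continue.

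\subsection{Balanced polynomial bases}
Put $\beta=Cb$, where $C$ is a large integer depending on $d$ and $\eta$. All estimates below are for large $\beta$. Proposition \ref{degree} will provide an integer $c_0$ depending only on $d$. We set $\Delta=\beta^{c_0+4}$ and $D=\beta^c$, where the integer $c=c(d,\eta)$ is so large that
\begin{equation}\label{choice}
\beta^{c_0+2}(17d\Delta)^{d+\eta}D^{-\eta}\le1/2.
\end{equation}
In particular, $17d\Delta/D\le1/2$. The constant $C$ is chosen last, so each quantity of size $\beta^{O(1)}$ below is at most $2^{\beta/10}$. Implied constants may depend on $d$ and $\eta$ unless we say otherwise.

We work on the grid
\[
\Gamma=\Gamma_1^d,\qquad\Gamma_1=2^{-g}\Z\cap[0,1),\qquad g=(2d+4)\beta.
\]

\begin{Lem}\label{small}
Let $p\ne0$ be a real polynomial of degree at most $k$, where $k\ge1$.
\begin{itemize}
\item[(i)] If $p$ is univariate, then $|p|<2^{-2kg}\|p\|_\infty$ at no more than $k$ points of $\Gamma_1$.
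\item[(ii)] If $p$ has $d$ variables, then the set $\mathcal Z_k(p)=\{z:|p(z)|<2^{-2dkg}\|p\|_\infty\}$ contains at most $dk2^{-g}|\Gamma|$ points of $\Gamma$.
\item[(iii)] If $p$ is univariate and has no complex root within distance $\delta\le1$ of $t\in\R$, then $|p(t)|\ge(\delta/(2+|t|))^k\|p\|_\infty$.
\end{itemize}
\end{Lem}
\begin{proof}
Lagrange interpolation at $k+1$ points of $\Gamma_1$ bounds $\|p\|_\infty$ by $(k+1)2^k2^{kg}\le2^{2kg}$ times the largest value of $|p|$ there. This proves (i). For (ii), substitute the variables one at a time, each time applying (i) to a coefficient polynomial that contains a largest coefficient. For (iii), write $p(\theta)=a\prod(\theta-\theta_i)$. Then $\|p\|_\infty\le|a|\prod(1+|\theta_i|)$, and $1+|\theta_i|\le|t-\theta_i|(2+|t|)/\delta$.
\end{proof}

\begin{Def}
A nonempty set $T\subset\Gamma$ is \emph{generic} if $|T|\le2^\beta$ and every set $\mathcal Z_k(p)$ with $k\le D$ contains at most $D^{-2d}|T|$ points of $T$.
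\end{Def}

We use the following algorithmic form \cite{DTK} of Forster's theorem \cite{Forster}.

\begin{Thm}\label{forster}
Consider a finite set of nonzero rational vectors $v\in\R^N$, of which every proper subspace contains less than a fraction $1/N$. A randomized polynomial time algorithm finds, with high probability, an invertible rational matrix $B$ such that the mean of $Bv(Bv)^\top/\|Bv\|^2$ has all its eigenvalues in $[1/(2N),2/N]$.
\end{Thm}

The output can be checked, so repetition makes the failure probability at most $2^{-\beta}$.

Let $\mathcal P_k$ be the space of real polynomials of degree at most $k$ in $d$ variables. Put $N=\dim\mathcal P_D=\binom{D+d}{d}$, and let $v(z)\in\R^N$ list the monomials of $\mathcal P_D$. If $T$ is generic, a hyperplane through the origin contains at most a fraction $D^{-2d}<1/N$ of the vectors $v(z)$, $z\in T$. Theorem \ref{forster} therefore gives a map $w(z)=Bv(z)/\|Bv(z)\|$ with
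\begin{equation}\label{iso}
\frac1{2N}I\preceq\frac1{|T|}\sum_{z\in T}w(z)w(z)^\top\preceq\frac2NI.
\end{equation}
We call $w$ \emph{balanced} on $T$.

\subsection{Reduction of the order}\label{ss:order}
Let $H=\hat H/\chi$ and $F$ be rational matrices of order $n>D$, defined on a set $S$. Assume that $H$ is symmetric of degree at most $\Delta$, and that on $S$
\begin{equation}\label{norms}
H\succ0,\qquad\|H\|,\ \|H^{-1}\|,\ \|H^{-1}F\|\le2^\beta.
\end{equation}
Let $w$ be balanced on a generic set $T\subset S$. Put
\[
m=\lceil16d\Delta n/D\rceil\le17d\Delta n/D.
\]

We identify $\mathcal P_D^n$ with $\R^N\otimes\R^n$, using the entries of $Bv(z)$ as a basis of $\mathcal P_D$. For $f\in\R^N$, put $E(f)=f^\top\otimes I_n$. Then $\|E(f)\|=\|f\|$, and $E(Bv(z))$ is evaluation at $z$. Let $P$ be the orthogonal projector onto
\[
\mathcal R=\{\hat Hy:y\in\mathcal P_{D-\Delta}^n\}.
\]
Since $\det\hat H\not\equiv0$, the map $y\mapsto\hat Hy$ is injective. Hence
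\begin{equation}\label{codim}
\tr(I-P)=nN\Bigl(1-\prod_{i=1}^d\Bigl(1-\frac\Delta{D+i}\Bigr)\Bigr)\le\frac{nNd\Delta}D.
\end{equation}
Define a linear map $L$ on $\mathcal P_D^n$ by $L(\hat Hy)=\chi y$ on $\mathcal R$ and $L=0$ on $\mathcal R^\perp$. Evaluation at $z$ gives
\begin{equation}\label{divide}
H(z)^{-1}E(f)P=E(f)L\qquad(z\in S,\ f\in\R w(z)).
\end{equation}
Apply this with $f=w(z)$ to a fixed vector, and average the squared norms over $T$. By (\ref{iso}) and (\ref{norms}), we obtain $\|L\|\le2^{\beta+1}$.

We call $\tr E(w(z))(I-P)E(w(z))^\top$ the \emph{defect} of $z$. By (\ref{iso}) and (\ref{codim}), its mean over $T$ is at most $2nd\Delta/D\le m/8$. So the set $T_0$ of points of $T$ with defect at most $m/4$ has at least $|T|/2$ elements.

Fix $z_0\in T_0$, write $w_0=w(z_0)$, and put
\[
K(f)=E(f)PE(w_0)^\top,\qquad Y(f)=E(f)LE(w_0)^\top.
\]
The matrix $I-K(w_0)$ is positive semidefinite and has trace at most $m/4$. Let $V\in\R^{n\times m}$ consist of orthonormal eigenvectors for its $m$ largest eigenvalues. Then
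\begin{equation}\label{V}
\|(I-VV^\top)(I-K(w_0))\|\le\frac m{4(m+1)}<\frac14.
\end{equation}
We define the smaller problem $(H',F')$ by
\begin{equation}\label{child}
\begin{aligned}
\Theta&=I-(I-VV^\top)(I-K(f)^\top),& W&=\Theta^{-1}V,\\
G_0&=\Theta^{-1}(I-VV^\top)Y(f)^\top F,&&\\
H'&=W^\top HW,& F'&=W^\top(F-HG_0)W.
\end{aligned}
\end{equation}

\begin{Lem}\label{order}
Let $z\in S$ and $f\in\R w(z)$, with $\|f-w_0\|\le1/5$. Then $\|I-\Theta\|\le9/20$, $H'$ is positive definite, and
\begin{equation}\label{split}
\tr H^{-1}F=\tr G_0+\tr H'^{-1}F'.
\end{equation}
Each of the three norms in (\ref{norms}) grows by a factor of at most $4$ when $(H,F)$ is replaced by $(H',F')$.
\end{Lem}
\begin{proof}
The bound on $\Theta$ follows from (\ref{V}) and $\|K(f)-K(w_0)\|\le1/5$. The singular values of $W$ therefore lie in $[2/3,2]$, which proves the claims about $H'$ and $H'^{-1}$.

Put $G=H^{-1}F$. By (\ref{divide}) and the symmetry of $H$, we have $K(f)^\top G=Y(f)^\top F$. Since $\Theta=VV^\top+(I-VV^\top)K(f)^\top$, it follows that
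\[
\Theta G=VV^\top G+(I-VV^\top)Y(f)^\top F,
\]
that is, $G=G_0+WV^\top G$. Thus $F-HG_0=HWV^\top G$, and so $H'^{-1}F'=V^\top GW$. This matrix has norm at most $2\|G\|$ and trace $\tr(G-G_0)$.
\end{proof}

\subsection{Reduction of the degree}
In this subsection, implied constants depend only on $d$, except in statements about running time and bit size. We first show that the roots of a polynomial can be approximated by a short list of rational functions. The method is to sort the roots with Lemma \ref{step}.

\begin{Lem}\label{roots}
Let $s\ge2$, and let $Q(y,\theta)$ be an integer polynomial in $y\in\R^{d+1}$ and $\theta$, of degree and coefficient bit size at most $s$. In $s^{O(1)}$ operations one can compute $s^{O(1)}$ rational functions $R_j\in\mathbb Q(y)$, of degree $s^{O(1)}$, with the following property. Suppose that $y\in[0,1]^{d+1}\cap2^{-s}\Z^{d+1}$, that $Q(y,\cdot)\ne0$, and that $\theta$ is a complex root of $Q(y,\cdot)$. Then some $R_j$ is defined at $y$ and satisfies $|R_j(y)-\re\theta|\le2^{-s}$.
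\end{Lem}
\begin{proof}
We treat each possible degree $\mu\le s$ of $Q(y,\cdot)$ separately. Let $\mathcal C(y)$ be the companion matrix of $Q$ truncated after $\theta^\mu$. At a point $y$ as in the statement where the degree is $\mu$, its eigenvalues are the roots $\theta_1,\dots,\theta_\mu$. The polynomial $2^{s^2}Q(y,\cdot)$ has integer coefficients of bit size $O(s^2)$. By the standard bounds on roots and their separation \cite[Chapter 10]{BPR}, the roots have modulus at most $2^{s^{O(1)}}$, and distinct roots differ by at least $2^{-s^{O(1)}}$.

Consider the numbers $\xi=1+l\sqrt{-1}$ with $l=0,\dots,\mu^2$. For $\zeta\ne0$, at most one of them satisfies $|\re\xi\zeta|<|\zeta|/(8\mu^2)$. Indeed, two would force $|\operatorname{Im}\zeta|<|\zeta|/(4\mu^2)$ and $|\re\zeta|<3|\zeta|/8$. Hence there is a $\xi$ with
\[
|\re\xi\zeta|\ge|\xi\zeta|/(16\mu^4)
\]
for all nonzero differences $\zeta$ of two roots. For this $\xi$, put
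\[
\tau_i=2\sum_{i'=1}^{\mu}\phi(\xi(\theta_i-\theta_{i'})).
\]
By Lemma \ref{step} and $\phi(0)=1/2$, the number $\tau_i$ is close to an integer in $\{1,\dots,2\mu\}$. This integer is the multiplicity of $\theta_i$ plus twice the number of roots with a smaller value of $\re\xi\theta$. Distinct roots give distinct integers. Any prescribed accuracy $2^{-s^{O(1)}}$ is reached with $\sigma,t=s^{O(1)}$.

Let $\ell_1,\dots,\ell_{2\mu}$ be the Lagrange polynomials for the nodes $1,\dots,2\mu$. If $\theta$ has multiplicity $\omega$ and gives the integer $j$, then $\omega^{-1}\sum_i\theta_i\ell_j(\tau_i)$ is within $2^{-s}$ of $\theta$ for suitable $\sigma,t=s^{O(1)}$. Triangularizing $\mathcal C$ shows that this sum equals
\begin{equation}\label{sort}
\omega^{-1}\tr\Bigl[\mathcal C\,\ell_j\bigl(2\tr_2\phi(\xi(\mathcal C\otimes I-I\otimes\mathcal C))\bigr)\Bigr],
\end{equation}
where $\tr_2$ is the partial trace over the second factor.

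By Cramer's rule, (\ref{sort}) is a rational function of $y$ of degree and bit size $s^{O(1)}$. It can be computed in polynomial time because the number of variables is fixed. Its denominator is made of powers of the coefficient of $\theta^\mu$ and of the determinant of the matrix inverted in $\phi$. Both are nonzero at the point considered. We list the real parts of (\ref{sort}) for all choices of $\mu,\xi,j,\omega$ whose denominator is not identically zero.
\end{proof}

Now let $w$ be balanced on a generic set $T$, and let $T_0\subset T$ have at least $|T|/2$ elements. We measure distances by the angle
\[
\angle(z,z')=\arccos|w(z)^\top w(z')|,
\]
which satisfies the triangle inequality.

\begin{Lem}\label{clusters}
There are $M=\lceil N/12\rceil$ points $z_1,\dots,z_M\in T_0$, at mutual angles greater than $0.3$, such that every set $T_i=\{z\in T:\angle(z,z_i)\le0.1\}$ has $\Omega((\beta D)^{-d}|T|)$ elements.
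\end{Lem}
\begin{proof}
Consider a subset of $T$ with mutual angles greater than $0.1$, and let $\ell=300\beta$. Since $\cos^\ell0.1<2^{-\beta}$, the matrix with entries $(w(z)^\top w(z'))^\ell$ on this subset is strictly diagonally dominant. Its rank is at most $\dim\mathcal P_{\ell D}$. So the subset has $O((\beta D)^d)$ elements.

By (\ref{iso}), at most $2|T|/(N\cos^20.3)\le3|T|/N$ points of $T$ are within angle $0.3$ of a given point. As long as fewer than $N/12$ centers have been chosen, at least $|T|/4$ points of $T_0$ are therefore farther than $0.3$ from all of them. Take a maximal subset of these points with mutual angles greater than $0.1$. Its $0.1$-neighborhoods cover them, so one of its elements can serve as the next center.
\end{proof}

Write $w_i=w(z_i)$. On $T_i$ we use the local coordinates
\[
f_i(z)=\frac{w(z)}{w_i^\top w(z)},\qquad\|f_i(z)-w_i\|\le\tan0.1.
\]
Let $\mathcal G_k$ be the space of polynomials of degree at most $k$ in $(z,f)\in\R^{d+N}$, with the Euclidean norm of the coefficients. Let $r_i(k,h)$ be the number of singular values greater than $2^{-h}$ of the evaluation map
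\[
\mathcal G_k\to\R^{T_i},\qquad p\mapsto\bigl(p(z,f_i(z))\bigr)_{z\in T_i}.
\]
The next lemma says that, on most of the sets $T_i$, these $d+N$ variables behave like $d$ variables. The bound does not involve $D$.

\begin{Lem}\label{rank}
Let $k\ge1$ and $h\ge k\beta$ be integers. Then $r_i(k,h)=O(h^d)$ for at least two thirds of the indices $i$.
\end{Lem}
\begin{proof}
Let $\mathcal V_i\subset\mathcal G_k$ be spanned by the right singular vectors counted by $r_i(k,h)$. Put $\ell=300h$. To $(p_1,\dots,p_M)\in\bigoplus_i\mathcal V_i$ we assign the function
\begin{equation}\label{peak}
\sum_{i=1}^Mp_i(z,f_i(z))\,(w_i^\top w(z))^\ell.
\end{equation}
The denominators of the $f_i$ cancel, and each term is homogeneous of degree $\ell$ in $w(z)$. Thus (\ref{peak}) belongs to $\|Bv(z)\|^{-\ell}\mathcal P_{\ell D+k}$.

We claim that this linear map is injective. After scaling and renumbering, a nonzero argument satisfies $\|p_1\|=1\ge\|p_i\|$. At some $z\in T_1$ we have $|p_1(z,f_1(z))|\ge2^{-h}|T|^{-1/2}$. The first term of (\ref{peak}) then has modulus at least $2^{-2h}\cos^\ell0.1$.

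At the same point, $\angle(z,z_i)>0.2$ for $i\ne1$. The sum of the moduli of the coefficients of $p_i$ is at most $(N+d+1)^{k/2}\le2^h$. So the other terms together have modulus at most
\[
M2^h\cos^{\ell-k}0.2\le2^{3h}\cos^\ell0.2.
\]
Since $(\cos0.1/\cos0.2)^{300}>2^5$, the sum is nonzero. This proves the claim.

It follows that $\sum_ir_i(k,h)=O((hD)^d)$. As $M\ge D^d/(12\,d!)$, Markov's inequality finishes the proof.
\end{proof}

\begin{Prop}\label{degree}
There is an integer $c_0$, depending only on $d$, with the following property. Let $D=\beta^c$ for any fixed integer $c\ge c_0$, and let $\beta$ be large. Let $w$ be balanced on a generic set $T$, and let $T_0\subset T$ with $|T_0|\ge|T|/2$. Then there are $z_0\in T_0$ and a rational vector $\tilde f(z)\in\R^N$ of degree at most $\beta^{c_0}$ such that, for at least $D^{-d}\beta^{-c_0}|T|$ points $z\in T$, $\tilde f(z)$ is defined and
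\begin{equation}\label{approx}
\|\tilde f(z)-w(z_0)\|\le1/8,\qquad\dist(\tilde f(z),\R w(z))\le2^{-\beta^2}.
\end{equation}
They can be computed in time polynomial in $\beta$, $|T|$ and the bit size of $B$. The coefficients of $\tilde f$ have bit size $\beta^{O(1)}$.
\end{Prop}
\begin{proof}
Put
\[
\rho=\beta^{2d+1},\qquad k=\rho^{d+1},\qquad h=k\rho\beta^2.
\]
We take $c_0$ so large that $k\le\beta^{c_0}\le D$. By two applications of Lemma \ref{rank}, there is an index $i$ with
\begin{equation}\label{ranks}
r_i(1,2\beta^2)\le\rho,\qquad r_i(k,h)=O(h^d)=O(k^{d+1}/\beta).
\end{equation}
Write $z_0=z_i$ and $f=f_i$.

\emph{Step 1: encoding $f$ in one scalar function.}
By the first bound in (\ref{ranks}), there are orthonormal vectors $a_0,\dots,a_{\rho-1}$ such that
\begin{equation}\label{features}
\Bigl\|f(z)-\sum_j(a_j^\top f(z))a_j\Bigr\|\le2^{1-2\beta^2}\qquad(z\in T_i).
\end{equation}
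The spare factor $2$ allows us to compute them approximately and round them to $O(\beta^2)$ bits. Apart from (\ref{features}), we use only $\|a_j\|\le2$. We introduce a new variable $u\in[0,1]$ and put
\[
\Phi(z,u)=\sum_{j<\rho}u^j\,a_j^\top f(z),\qquad|\Phi|\le3\rho.
\]

\emph{Step 2: an approximate algebraic relation.}
Consider polynomials $Q(z,u,\theta)$ of degree at most $k$ in $(z,\theta)$ and less than $k\rho$ in $u$. They form a space of dimension at least $k\rho\cdot k^{d+1}/(d+1)!$. Formal substitution gives
\[
Q(z,u,\Phi(z,u))=\sum_{j<2k\rho}u^jp_j(z,f(z)),
\]
where $p_j\in\mathcal G_k$ depends linearly on $Q$. Regarded as a polynomial in $(u,f)$, $\Phi$ has coefficients whose moduli sum to at most $2\rho\sqrt N$. Hence $\|p_j\|\le2^{k\beta}\|Q\|_\infty$.

We require each $p_j$ to be orthogonal to the singular vectors counted by $r_i(k,h)$. By (\ref{ranks}), these are $2k\rho\cdot O(k^{d+1}/\beta)$ linear conditions, so they have a solution with $\|Q\|_\infty=1$. It satisfies $|p_j(z,f(z))|\le2^{k\beta-h}$ on $T_i$.

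The large space $\mathcal G_k$ serves only to prove existence. To compute a relation, we approximate a right singular vector for the smallest singular value of the map $Q\mapsto(p_j(z,f(z)))_{j,\,z\in T_i}$, whose matrix has polynomial size. After scaling it and rounding to multiples of $2^{-h}$, we have $\|Q\|_\infty=1$ and
\begin{equation}\label{relation}
|Q(z,u,\Phi(z,u))|\le2^{-h/2}\qquad(z\in T_i,\ 0\le u\le1).
\end{equation}

\emph{Step 3: $\Phi$ is close to a root.}
For some monomial in $(u,\theta)$, its coefficient $p(z)$ in $Q$ has $\|p\|_\infty=1$. Since $T$ is generic, Lemma \ref{clusters} shows that $T_i'=T_i\setminus\mathcal Z_k(p)$ contains at least half of $T_i$.

Fix $z\in T_i'$. By Lemma \ref{small}(i), all but at most $k\rho$ values $u\in\Gamma_1$ satisfy
\[
\|Q(z,u,\cdot)\|_\infty\ge2^{-2dkg-2k\rho g}=2^{-O(k\rho\beta)}.
\]
For these $u$, the polynomial $Q(z,u,\cdot)$ has a root within $\delta=2^{-2\rho\beta}$ of $\Phi(z,u)$. Otherwise Lemma \ref{small}(iii) would give $|Q(z,u,\Phi)|\ge2^{-O(k\rho\beta)}$, contrary to (\ref{relation}).

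Apply Lemma \ref{roots} to $2^hQ$ with $s=2h$. Let $s_1\ge k\rho$, $s_1=\beta^{O(1)}$, bound the number and the degrees of the resulting functions $R_j(z,u)$. For each of the above values of $u$, there is a $j$ such that
\begin{equation}\label{branch}
R_j\text{ is defined at }(z,u),\qquad|R_j(z,u)-\Phi(z,u)|\le2\delta.
\end{equation}

\emph{Step 4: recovering all coordinates from one $R_j$.}
Let $U$ be a power of two between $s_1^4$ and $2s_1^4$. The nodes $0,1/U,\dots,(U-1)/U$ lie in $\Gamma_1$. For our fixed $z$, some $j$ satisfies (\ref{branch}) at $U/(2s_1)$ or more nodes. The real $u$ satisfying (\ref{branch}) are described by two polynomial conditions of degree $O(s_1)$, so they form $O(s_1)$ intervals. One of these intervals contains $\rho$ consecutive nodes.

Interpolate $R_j(z,\cdot)$ at these nodes by a polynomial of degree less than $\rho$. Its coefficients differ from those of $\Phi(z,\cdot)$ by at most
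\[
\rho(2U)^\rho\cdot2\delta\le2^{-\rho\beta}.
\]
Substitute them for the inner products in (\ref{features}). This gives a rational vector $\tilde f$ of degree at most $\rho s_1$ with $\|\tilde f(z)-f(z)\|\le2^{-\beta^2}$, which implies (\ref{approx}).

The function $\tilde f$ depends on the point $z$ that we fixed only through $j$ and the position of the run of nodes. There are at most $s_1U$ such candidates. One of them works for at least $|T_i|/(2s_1U)$ points. The exponents of $\beta$ in $\rho$, $s_1$ and $U$ depend only on $d$, so Lemma \ref{clusters} gives the required $c_0$.

The algorithm chooses the centers greedily as in Lemma \ref{clusters}, tries every index $i$ and every candidate, and keeps the best. The estimates leave room for an error of $10^{-4}$ in comparing angles and in the first test of (\ref{approx}). The second test is carried out exactly.
\end{proof}

\subsection{Construction of the tree}
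A \emph{cell} is a subset of $\R^d$ defined by three polynomial sign conditions of degree at most $4D$. A \emph{node} at depth $l$ consists of a set $S$ and rational matrices $H,F$ defined on $S$. The set $S$ is the intersection of $[0,1)^d$ with $l$ cells. The matrix $H$ is symmetric, and on $S$
\begin{equation}\label{invariant}
H\succ0,\qquad\|H\|,\|H^{-1}\|,\|H^{-1}F\|\le5^l2^{2b},\qquad\deg H\le b+2l\beta^{c_0+2}.
\end{equation}
The root is the input of Problem T. A node of order at most $D$ is a leaf. The order will be at least halved at each level, so $l\le b$. Hence (\ref{invariant}) implies the assumptions of Subsection \ref{ss:order}.

\begin{Lem}\label{onechild}
Consider a node of order $n>D$ and a generic set $T\subset S$ of size $\beta^{O(1)}$. In $n^3\beta^{O(1)}$ operations, with failure probability at most $2^{-\beta}$, one can construct
\begin{itemize}
\item a cell $\mathcal K$ containing at least $D^{-d}\beta^{-c_0}|T|$ points of $T$,
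\item a child node $(S\cap\mathcal K,\tilde H',\tilde F')$ of order at most $17d\Delta n/D$, and
\item a scalar rational function $\psi$,
\end{itemize}
such that
\begin{equation}\label{error}
|\tr H^{-1}F-\psi-\tr\tilde H'^{-1}\tilde F'|\le2^{-\beta}\qquad\text{on }S\cap\mathcal K.
\end{equation}
All degrees and bit sizes remain $\beta^{O(1)}$ throughout a tree built in this way.
\end{Lem}
\begin{proof}
Compute $w$, then $P$, $L$ and $T_0$. Proposition \ref{degree} gives $z_0$ and $\tilde f$, after which we compute $V$. Let $\tilde w_0$ be a rational approximation of $w_0$ with error at most $2^{-\beta^2}$. Define $\mathcal K$ by
\[
\tilde f(z)\text{ is defined},\quad\|\tilde f(z)-\tilde w_0\|\le1/6,\quad\dist(\tilde f(z),\R Bv(z))\le2^{-\beta^2}.
\]
Squaring and clearing denominators shows that $\mathcal K$ is a cell. It contains the points that satisfy (\ref{approx}).

For every $z\in S\cap\mathcal K$, the orthogonal projection $f$ of $\tilde f(z)$ onto $\R w(z)$ satisfies the hypothesis of Lemma \ref{order}. We make three changes in (\ref{child}). We replace $f$ by $\tilde f(z)$. We round $P,L,V,w_0$ to dyadic matrices with error at most $2^{-\beta^2}$. We replace $\Theta^{-1}$ by $\sum_{j<\beta^2}(I-\Theta)^j$. Call the results $\tilde H'$, $\tilde F'$ and $\tilde G_0$, and put $\psi=\tr\tilde G_0$.

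All factors in (\ref{child}) have norm $2^{O(\beta)}$, and $\|I-\Theta\|\le9/20$. So the three changes alter the results by at most $2^{-\beta^2+O(\beta)}$. Lemma \ref{order} now gives (\ref{error}) and the positivity and norm bounds in (\ref{invariant}). The approximation $\tilde W$ of $W$ has degree at most $\beta^{c_0+2}$. Thus $\tilde H'=\tilde W^\top H\tilde W$ is symmetric and obeys the degree bound.

The products are expanded exactly. From parent to child, the degree and bit size of $H$ increase by at most a fixed $\beta^{O(1)}$. Those of $F$ increase by at most such an amount plus those of $H$. Since the depth is at most $b$, they all remain $\beta^{O(1)}$.

It remains to justify the cost of computing $P$ and $L$. Both are obtained from the pseudoinverse of the map $y\mapsto\hat Hy$, whose matrix has $nN$ rows. The scalar Vandermonde matrix of $\mathcal P_D$ on $T$ has full column rank, and its size and bit size are $\beta^{O(1)}$. Its smallest singular value is therefore at least $2^{-\beta^{O(1)}}$. On $T$, the nonzero rational number $|\chi(z)|$ has a lower bound of the same form, and $\|H(z)^{-1}\|\le2^\beta$. Hence $y\mapsto\hat Hy$ has condition number at most $2^{\beta^{O(1)}}$.

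Householder QR and a backward stable symmetric eigensolver \cite{GVL}, run with $\beta^{O(1)}$ bits, thus give $P$, $L$, the defects and $V$ in $n^3\beta^{O(1)}$ operations. Rounding errors in the defects and in $V$ are absorbed by the strict inequality in (\ref{V}), since Lemma \ref{order} uses only the bound $1/4$.
\end{proof}

To cover $S$ by such cells, we must find sample points in the part not yet covered, which may be very thin.

\begin{Lem}\label{sample}
Let $S\subset[0,1)^d$ be a Boolean combination, of size $\beta^{O(1)}$, of polynomial sign conditions of degree and bit size $\beta^{O(1)}$. There is an $\alpha\ge\beta^{-O(1)}$, independent of the bit size, with the following property. In $\beta^{O(1)}$ operations one can either certify that $|S\cap\Gamma|\le2^{-\beta}|\Gamma|$, or sample from a distribution $\nu$ on $S\cap\Gamma$ such that
\begin{itemize}
\item[(i)] every point has probability at most $2^{2d(\beta+1)}/|\Gamma|$;
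\item[(ii)] if $S'\subset S\cap\Gamma$ and $\nu(S')\le\alpha$, then $|S'|\le\frac14|S\cap\Gamma|+2^{-\beta-2}|\Gamma|$.
\end{itemize}
\end{Lem}
\begin{proof}
For $j=(j_1,\dots,j_d)\in\{0,\dots,2\beta\}^d$, define sets $S_d=S,S_{d-1},\dots,S_0$ as follows. A point $y\in[0,1)^{i-1}$ belongs to $S_{i-1}$ if the longest component of the fiber $\{t:(y,t)\in S_i\}$ has length in $(2^{-j_i-1},2^{-j_i}]$.

Quantifier elimination in a fixed number of variables takes polynomial time. The number and degrees of its output polynomials are polynomial in those of the input \cite{BPR}. So these sets can be computed, and every fiber has at most $\kappa=\beta^{O(1)}$ components.

Let $S^j$ be the set of points of $\Gamma$ whose first $i$ coordinates lie in $S_i$ for every $i=0,\dots,d$. A point of $S\cap\Gamma$ determines $j_d,j_{d-1},\dots$ in turn, unless it meets a fiber whose components all have length at most $2^{-2\beta-1}$. Hence the sets $S^j$ cover $S\cap\Gamma$, except for at most
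\[
d(2\beta+1)^d\kappa2^{-2\beta}|\Gamma|\le2^{-\beta-2}|\Gamma|
\]
points. If $S_0$ is empty for every $j$, this is the required certificate.

Otherwise, choose $j$ uniformly among those with $S_0\ne\emptyset$. Then choose the coordinates one after another, each uniformly among the grid points of the current fiber. The $i$th fiber has between $2^{g-j_i-2}$ and $2\kappa2^{g-j_i}$ grid points. This proves (i).

It also shows that, given $j$, the probabilities of the points of $S^j$ differ by a factor of at most $(8\kappa)^d$. Every point of every $S^j$ therefore has probability at least $4\alpha/|S\cap\Gamma|$, where $4\alpha=(8\kappa(2\beta+1))^{-d}$. This proves (ii).
\end{proof}

\begin{Lem}\label{cover}
For a node of order $n>D$, one can construct at most $D^d\beta^{c_0+2}$ children as in Lemma \ref{onechild}, whose cells cover all but $2^{-\beta}|\Gamma|$ points of $S\cap\Gamma$. The cost is $n^3\beta^{O(1)}$, and the failure probability is at most $\beta^{O(1)}2^{-\beta}$.
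\end{Lem}
\begin{proof}
We run $\beta$ rounds, each of which will add at most $D^d\beta^{c_0+1}$ cells. In each round, apply Lemma \ref{sample} to the uncovered part of $S$, and stop if it returns the certificate.

Consider the family consisting of the sets $\mathcal Z_k(p)$ with $k\le D$ and of all unions of at most $D^d\beta^{c_0+1}$ cells. It has VC dimension $\beta^{O(1)}$ \cite[Chapter 10]{Matousek}. Draw a sample $T^*$ of size $\beta^{O(1)}$ from $\nu$. By the uniform convergence theorem \cite{VC}, with probability at least $1-2^{-\beta}$, the frequency of every set of the family differs from its probability by at most $\alpha D^{-2d}/4$. By Lemma \ref{sample}(i), the sample points are also distinct with probability at least $1-2^{-\beta}$.

Lemmas \ref{small}(ii) and \ref{sample}(i) give
\[
\nu(\mathcal Z_k(p))\le dD\,2^{2d(\beta+1)-g}\le2^{-\beta}.
\]
So each $\mathcal Z_k(p)$ contains at most $\alpha D^{-2d}|T^*|/2$ sample points. Consequently, every subset of $T^*$ with more than $\alpha|T^*|/2$ points is generic.

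As long as the uncovered part $T$ of the sample is this large, apply Lemma \ref{onechild} to it. Each application removes at least a fraction $D^{-d}\beta^{-c_0}$ of $T$. Since $|T^*|\le2^\beta$, at most $D^d\beta^{c_0+1}$ applications are needed. The set left uncovered then has probability at most $\alpha$.

By Lemma \ref{sample}(ii), a round replaces the uncovered fraction $\upsilon$ of $\Gamma$ by at most $\upsilon/4+2^{-\beta-2}$. After $\beta$ rounds it is at most $2^{-\beta}$.
\end{proof}

\begin{Thm}\label{trace}
For fixed $d\ge3$ and $0<\eta\le1$, a randomized algorithm solves Problem T in $n^{d+\eta}b^{O(1)}$ operations, with success probability at least $1-2^{-b}$. Each query is deterministic and costs $b^{O(1)}$ operations.
\end{Thm}
\begin{proof}
Apply Lemma \ref{cover} recursively, aborting if one of the stated limits is exceeded. Give a node of order $n'$ the weight $(n')^{d+\eta}$. By (\ref{choice}), the total weight of its children is at most
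\[
D^d\beta^{c_0+2}(17d\Delta n'/D)^{d+\eta}\le(n')^{d+\eta}/2.
\]
The whole tree therefore has weight at most $2n^{d+\eta}$. This bounds the number of nodes. Since $d\ge3$, it also bounds the total cost by $n^{d+\eta}\beta^{O(1)}$.

For $z\in\Gamma$, descend from the root, each time to the first child whose cell contains $z$. Add the values $\psi(z)$ along the path and the value $\tr H^{-1}F$ at the leaf. All of this can be done in exact rational arithmetic with $\beta^{O(1)}$ operations. By (\ref{error}), the error is at most $b2^{-\beta}$. The descent gets stuck for at most a fraction $2n^{d+\eta}2^{-\beta}$ of $\Gamma$.

We avoid these points by a random shift. By Markov's inequality for polynomials, the input function $\tr H^{-1}F$ has Lipschitz constant $2^{O(b)}$. So there is an $a=O(b)$, independent of $C$, such that moving each coordinate by at most $2^{1-a}$ changes it by at most $2^{-b-1}$. The grid $\Gamma$ is a disjoint union of shifted grids of spacing $2^{-a}$. During preprocessing we choose one of them at random, and we round every query to it.

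The probability that this grid contains a point where the descent gets stuck is at most $2^{ad}\cdot2n^{d+\eta}2^{-\beta}$. For large $C$, this and the failure probabilities at all nodes add up to at most $2^{-b}$.
\end{proof}

The theorem also applies to nonsymmetric linear systems. Let $J(z)$ be a square matrix polynomial, and let $y,y'$ be vectors. Assume that all three have norm at most one, with degrees and coefficients as in Problem T. Take $H=J^\top J+2^{-5b}I$ and $F=J^\top yy'^\top$. The trace is then within $2^{-2b}$ of $y'^\top J(z)^{-1}y$ wherever $\|J(z)^{-1}\|\le2^b$.

\section{Evaluation of eigenvalues and eigenvectors}
Eigenvalues now follow by bisection. For eigenvectors, we split the multiple eigenvalues by a small random perturbation. We use Minami's estimate in the following form \cite[Corollary 2.4]{CGK}. Let $A_0$ be a symmetric matrix of order $n$, and let $\Xi$ be diagonal with independent entries uniform in $[0,\delta]$. Then a given interval of length $\ell$ contains two or more eigenvalues of $A_0+\Xi$ with probability at most $(n\ell/\delta)^2/2$.

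\begin{Thm}\label{main}
Fix $q\ge2$ and $\eta>0$. Let $A(x)$ be a real symmetric $n\times n$ matrix polynomial with $\|A(x)\|\le1$ on $[0,1]^q$. Let $0<\epsilon\le1/2$ and $b=\deg A+\lceil\log_2(n/\epsilon)\rceil$. There are randomized preprocessing algorithms with the following guarantees. Each holds with probability at least $1-\epsilon$, simultaneously for all $x\in[0,1]^q$.
\begin{itemize}
\item[(i)] After $n^{q+1+\eta}b^{O(1)}$ operations, any eigenvalue $\lambda_k(x)$ can be computed with error at most $\epsilon$ in $b^{O(1)}$ operations.
\item[(ii)] After $n^{q+2+\eta}b^{O(1)}$ operations, the data structure defines a real $n\times n$ matrix $X(x)$ and a diagonal matrix $\Lambda(x)$ with
\[
\|X(x)^\top X(x)-I\|\le\epsilon,\qquad\|A(x)-X(x)\Lambda(x)X(x)^\top\|\le\epsilon.
\]
Any entry of either matrix can be computed in $b^{O(1)}$ operations. In particular, the full eigendecomposition costs $n^2b^{O(1)}$.
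\end{itemize}
The implied constants depend only on $q$ and $\eta$.
\end{Thm}
\begin{proof}
We may assume $\eta\le1$. Round the coefficients of $A$ symmetrically to $O(b)$ bits, changing it by at most $\epsilon/10$. From now on we use only $\|A\|\le2$.

(i) In Lemma \ref{step}, take $\kappa=1$ and $\sigma,t=O(b)$ with $2^{-\sigma}\le\epsilon/4$ and $2ne^{-t/2}\le1/8$. Rescale $\lambda\in[-4,4]$ to $[0,1]$. Then (\ref{HF}) is an instance of Problem T with $d=q+1$ and with $b^{O(1)}$ in place of $b$. It can be formed in $n^3b^{O(1)}$ operations. Theorem \ref{trace} lets us evaluate
\[
\mathcal N(x,\lambda)=\sum_i\phi(\lambda-\lambda_i(x))
\]
with error at most $1/8$.

If $\lambda_k(x)\ge\lambda+\epsilon/4$, then $\mathcal N\le k-7/8$. If $\lambda_k(x)\le\lambda-\epsilon/4$, then $\mathcal N\ge k-1/8$. Bisection on $[-4,4]$, comparing the computed value with $k-1/2$, therefore maintains an interval within distance $\epsilon/4$ of $\lambda_k(x)$. After $O(b)$ queries its length is at most $\epsilon/4$.

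(ii) Round $x$ to a fixed grid of $2^{O(b)}$ points, fine enough that $A(x)$ changes by at most $\epsilon/10$. Add $\Xi$ with $\delta=\epsilon/10$. For $0<\gamma<1$, use $O(1/\gamma)$ overlapping intervals of length $4\gamma$ in Minami's estimate. The probability that $A(x)+\Xi$ has a gap smaller than $2\gamma$ at some grid point is at most $2^{O(b)}\gamma$. Outside this event, we can round $\Xi$ to $O(\log(1/\gamma))$ bits and keep all gaps at least $\gamma$.

Next draw $y$ uniformly from $[-1,1]^n$. For a fixed unit vector $\xi$, the probability that $|\xi^\top y|<2\gamma$ is at most $2\gamma\sqrt n$. Choose a sufficiently small power of two $\gamma=2^{-O(b)}$, in particular with $\gamma\le\epsilon/(100n)$, and round $y$ to $O(b)$ bits. With probability at least $1-\epsilon/2$, at every grid point all gaps are at least $\gamma$ and all unit eigenvectors $\xi_k$ of $A(x)+\Xi$ satisfy $|\xi_k^\top y|\ge\gamma$.

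Use (i) for $A+\Xi$ with accuracy $\gamma^8$, and let $\Lambda$ consist of the computed eigenvalues. Put
\[
H(x,\lambda)=(A(x)+\Xi-\lambda I)^2+\gamma^8I.
\]
At $\lambda=\Lambda_{kk}$ we have $\|\gamma^8H^{-1}-\xi_k\xi_k^\top\|\le4\gamma^6$. Hence $\hat y=\gamma^8H^{-1}y$ satisfies
\begin{equation}\label{vector}
\frac{\hat y}{\sqrt{y^\top\hat y}}=\pm\xi_k+O(n\gamma^4).
\end{equation}
The $j$th entry of $\hat y$ is $\tr H^{-1}(\gamma^8ye_j^\top)$, where $e_j$ is the $j$th coordinate vector. Likewise, $y^\top\hat y=\tr H^{-1}(\gamma^8yy^\top)$. We build these $n+1$ instances of Problem T, each with error and failure probability at most $\gamma^8$. Estimate (\ref{vector}) remains valid for the computed values.

Let the computed left-hand side of (\ref{vector}) be the $k$th column of $X$. Each entry takes one eigenvalue query and two trace queries. The matrix $X$ is within $O(n^{3/2}\gamma^4)\le\gamma$ of an orthogonal eigenvector matrix of the perturbed matrix. The three perturbations of $A$ total at most $3\epsilon/10$, so both inequalities follow.
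\end{proof}

Since the guarantee holds for all $x$ at once, a time-dependent computation may choose each parameter value from the results of earlier steps. Along any such trajectory, $n_t$ full eigendecompositions cost $\tilde O(n^{q+2+\eta}+n_tn^2)$ operations, with no restriction on the step size or on eigenvalue crossings. The matrix $X(x)$ need not be continuous in $x$. The exponents hidden in $\tilde O$ are far too large for practical use, and we do not prove that the preprocessing exponents are optimal.

\end{document}
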